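# Limits of Bottom-Up Placement for Hierarchical Cooperative Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the nodes of a hierarchical network have caches of known capacity and request unit-size objects at known frequencies. We wish to fill the caches so as to minimize the total access cost. Korupolu, Plaxton, and Rajaraman introduced the amortizing algorithm, which does so in a bottom-up pass, and bounded its approximation ratio by 13.93. We study how far this bound can be lowered.

We show that the ratio of the amortizing algorithm, for the best choice of its rounding parameter, is exactly 8. We then consider all deterministic bottom-up algorithms, under the original accounting in which a copy added at a cluster is charged at the diameter of that cluster. No such algorithm has ratio below $2+\sqrt2$, and a new one has ratio at most $3+2\sqrt2$. When successive diameters grow by a factor of at least $\lambda>1$, the best ratio of such an algorithm lies between $2+1/\lambda$ and $2+1/(\lambda-1)$. It equals the latter value if the distances may depend on the object.

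## 1 Introduction

In a cooperative caching system, a request that misses locally may be served by another cache. The caches must then balance two uses of their space. Replicating a popular object shortens many requests a little, while storing an additional object shortens a few requests a great deal.

For hierarchical networks, Korupolu, Plaxton, and Rajaraman [8] showed that an optimal placement can be found by minimum-cost flow. Their main result concerns a simpler method that is suited to distributed implementation. Each cluster inherits the copies chosen by its subclusters, discards some of them, and gives the released space to objects that it lacks. The greedy version of this method has an unbounded approximation ratio. Their *amortizing* version has ratio less than 13.93. In simulations it is much closer to optimal [7], which raises two questions. What is the true worst case of the amortizing algorithm? And how much of the loss is inherent in working from the bottom up?

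### 1.1 The problem

We call an algorithm *bottom-up* if it determines the placement of each cluster without looking outside that cluster, and does so by deleting inherited copies and adding new ones. As in [8], a new copy belongs to the cluster as a whole, and serves the nodes of the cluster at a cost equal to its diameter. We do not limit computation, or the information that a cluster may have about its own nodes.

Such copies are later assigned to individual caches by a *refinement* step, which cannot increase the cost. The guarantee of [8] bounds the cost before refinement, and we measure the same quantity unless we say otherwise. Section 2 gives the formal definitions.

### 1.2 Our results

An instance is *$\lambda$-separated* if the cost of leaving any cluster is at least $\lambda$ times its diameter. An arbitrary instance can be rounded to a $\lambda$-separated one at the loss of a factor $\lambda$. The following table summarizes our results. In its last column, $\lambda$ is chosen optimally.

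| | $\lambda$-separated instances | All instances |
|---|---|---|
| Amortizing algorithm, upper bound of [8] | $4+\frac{3}{\lambda-1}$ | $13.93$ |
| Amortizing algorithm, exact ratio (Theorem 5.1) | $2+\frac{2}{\lambda-1}$ | $8$ |
| Ranking algorithm, upper bound (Theorem 6.1) | $2+\frac{1}{\lambda-1}$ | $3+2\sqrt2\approx5.83$ |
| Every deterministic bottom-up algorithm, lower bound (Theorem 3.1) | $1+\frac{1+\sqrt{1+\lambda^2}}{\lambda}>2+\frac1\lambda$ | $2+\sqrt2\approx3.41$ |

We prove the general lower bound in Section 3. In Section 4 we restate the amortizing algorithm and introduce the *ranking* algorithm, which keeps a sorted list of potentials in place of a single potential.

In Section 5 we determine the ratio of the amortizing algorithm for every $\lambda$. The upper bound comes from a new and short analysis. The matching example remains tight after refinement.

In Section 6 we analyze the ranking algorithm. On $\lambda$-separated instances its ratio is within $O(1/\lambda^2)$ of the lower bound as $\lambda$ grows. If each object may have its own $\lambda$-separated distances on the common cluster tree, then it is exactly optimal among deterministic bottom-up algorithms.

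We do not close the gap between $2+\sqrt2$ and $3+2\sqrt2$, and we do not give a distributed implementation of the ranking algorithm.

### 1.3 Related work

The closest work is [8]. We take from it the model, the rounding, the notions of benefit and of primary and secondary copies, and the idea of using past misses to pay for deleting secondary copies. Our witnesses play a role similar to that of its unmatched copies. We know of no later improvement to its bound for the amortizing algorithm, and of no earlier lower bound for that algorithm or for bottom-up algorithms as a class.

Since the placement problem is solvable in polynomial time, a lower bound must restrict the algorithm. Lower bounds for greedy-like algorithms of unlimited computational power were developed by Borodin, Nielsen, and Rackoff [3], and were applied to facility location by Angelopoulos and Borodin [1]. Their priority algorithms process individual input items in a chosen order, whereas ours process nested clusters.

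Like the paging adversary of Sleator and Tarjan [10], our adversary uses $k+1$ objects and pursues one that the algorithm lacks. In our setting the added demand also costs the optimal placement, and this tradeoff determines the constant. The rule by which the ranking algorithm updates its list resembles the formation of composite processors in preemptive scheduling [6].

Li, Plaxton, Tiwari, and Venkataramani [9] prove lower bounds for hierarchical caching with online requests. In our problem the frequencies are fixed and known. For general metrics, Baev, Rajaraman, and Swamy [2] give a 10-approximation, and Etesami [5] gives a $(1+2e)$-approximation. Both round a global linear program. The exact method of [8] benefits from almost-linear-time flow algorithms [4], but it is also global.

## 2 Preliminaries

In this section we restate the model of [8] in the form that we need. We write $x^+$ for $\max(x,0)$.

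### 2.1 Hierarchies

An instance consists of a finite set of objects, a finite ultrametric space $\mathcal V$ of nodes, and a positive *penalty* that is at least the diameter of $\mathcal V$. Each node $u$ has an integer $\mathit{size}(u)\ge0$ and a $\mathit{frequency}(u,\psi)\ge0$ for each object $\psi$. By adding objects of zero frequency, we assume that the number of objects exceeds the total size.

A *hierarchy* is a ball of the ultrametric. Under inclusion, the hierarchies form a tree whose root is $\mathcal V$ and whose leaves are the singletons. We extend *size* and *frequency* to hierarchies by summation. Let $\mathit{miss}(\alpha)$ be the diameter of the parent of $\alpha$, or the penalty if $\alpha=\mathcal V$. Define

$$\mathit{value}(\alpha,\psi)=\mathit{frequency}(\alpha,\psi)\cdot(\mathit{miss}(\alpha)-\mathit{diameter}(\alpha)).$$

Throughout the paper, $\lambda>1$ and $\theta=\lambda/(\lambda-1)$. An instance is *$\lambda$-separated* iff $\mathit{miss}(\alpha)\ge\lambda\cdot\mathit{diameter}(\alpha)$ for all $\alpha$. In such an instance, summing over the hierarchies $\beta$ contained in $\alpha$ gives

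$$\sum_{\beta\subseteq\alpha}\mathit{value}(\beta,\psi)=\mathit{frequency}(\alpha,\psi)\cdot\mathit{miss}(\alpha)\le\theta\cdot\mathit{value}(\alpha,\psi).\tag{1}$$

### 2.2 Placements

An *$\alpha$-placement* is a set of *copies* $(\gamma,\psi)$, where $\gamma\subseteq\alpha$ is a hierarchy and $\psi$ is an object. The copy *lies in* $\beta$ iff $\gamma\subseteq\beta$. The placement is *feasible* iff at most $\mathit{size}(\beta)$ copies lie in each $\beta$. It is *concrete* iff every copy is located at a singleton. An object with no copy is *missing*.

A pair $(\beta,\psi)$ is *covered* iff some copy of $\psi$ lies in $\beta$. The *cost* of an $\alpha$-placement is the total value of the uncovered pairs $(\beta,\psi)$ with $\beta\subseteq\alpha$. Equivalently, each request pays the diameter of the smallest hierarchy that contains the requester and in which a copy lies. It pays $\mathit{miss}(\alpha)$ if the object is missing.

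A *refinement* moves copies to smaller hierarchies. Every feasible placement has a feasible concrete refinement [8, Lemma 2.1], and refining does not increase the cost. Hence some optimal placement is concrete.

### 2.3 Bottom-up algorithms

A deterministic algorithm is *bottom-up* iff it computes a feasible $\alpha$-placement $A_\alpha$ for each hierarchy $\alpha$, subject to the following conditions.

1. Each copy in $A_\alpha$ either has the form $(\alpha,\psi)$ or belongs to $A_\gamma$ for a child $\gamma$ of $\alpha$.
2. $A_\alpha$ depends only on $\mathit{miss}(\alpha)$ and on the part of the instance inside $\alpha$.

Its *ratio* on a class of instances is the supremum of $\mathit{cost}(A_{\mathcal V})$ divided by the optimal cost. Condition 1 immediately gives the following lemma.

**Lemma 2.1** *If $\beta\subseteq\alpha$ and $A_\alpha$ does not cover $(\beta,\psi)$, then neither does $A_{\mathcal V}$.* ■

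The *$\lambda$-rounded* version of an algorithm first rounds all positive distances and the penalty up to integral powers of $\lambda$. At a hierarchy whose *diameter* and *miss* become equal, it takes the union of the placements of the children. At every other hierarchy it acts as the given algorithm does on the rounded instance.

**Lemma 2.2** *If a bottom-up algorithm has ratio at most $c$ on $\lambda$-separated instances, then its $\lambda$-rounded version is bottom-up and has ratio at most $c\lambda$ on all instances.*

**Proof:** Whether a hierarchy is skipped depends only on its own *diameter* and *miss*, so the rounded version is bottom-up. The remaining hierarchies form a $\lambda$-separated instance, or several independent ones if the root is skipped. Rounding multiplies the cost of each request by a factor between 1 and $\lambda$. ■

## 3 A lower bound for bottom-up algorithms

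In this section we fix a deterministic bottom-up algorithm and construct a $\lambda$-separated instance on which it performs poorly. Define

$$R=1+\frac{1+\sqrt{1+\lambda^2}}{\lambda},\qquad \delta=1-\frac2R .$$

Then $R>2$ and $\lambda R^2-2(\lambda+1)R+2=0$. It follows that

$$\frac{1+\delta}{\lambda}=R-2=R\delta.\tag{2}$$

### 3.1 The adversary

Fix $\varepsilon>0$ and a positive integer $n$, and let $t_j=\lambda^j$. Node $u_0$ has size $n+1$ and requests each of $n+2$ *active* objects with frequency 1. The adversary adds nodes $u_1,u_2,\dots$ of size 0, placing $u_{j+1}$ at distance $t_j$ from every node of $\alpha_j=\{u_0,\dots,u_j\}$. Round $j$, for $j\ge0$, proceeds as follows.

1. Compute $A_{\alpha_j}$ with $\mathit{miss}(\alpha_j)=t_j$. Pick an active object $\psi_j$ that is missing from it. The round is *fresh* if $\psi_j$ has not been picked before, and *stale* otherwise.
2. If the round is fresh and $j\ge n$, stop.
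3. Otherwise add $u_{j+1}$, which requests only $\psi_j$. Its frequency is $\delta$ if the round is fresh and $\varepsilon$ if it is stale.

By condition 2 of Section 2.3, later additions do not alter the placements already computed. There are at most $n+1$ fresh rounds, so some active object $\psi^*$ is never picked.

### 3.2 Cost comparison

**Lemma 3.1** *If the adversary never stops, then the algorithm has unbounded ratio on $\lambda$-separated instances.*

**Proof:** Consider the instance $\alpha_j$ with penalty $t_j$. Storing every active object except $\psi^*$ at $u_0$ costs at most

$$t_j+(\delta+\varepsilon)\sum_{i<j}t_i\le t_j\left(1+\frac{\delta+\varepsilon}{\lambda-1}\right).$$

The algorithm pays at least $\mathit{frequency}(\alpha_j,\psi_j)\cdot t_j$. Some object is picked infinitely often, so these frequencies are unbounded. ■

**Lemma 3.2** *If the adversary stops, then the ratio of the algorithm on $\lambda$-separated instances is at least*

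$$\frac{R-(R-2)\lambda^{-n}}{1+\varepsilon/(\lambda-1)}.$$

**Proof:** Let $m\ge n$ be the last round, let $T=t_m$, and let $\sigma$ be the sum of $t_j$ over the fresh rounds $j<m$. Complete the instance with a node $w$ at distance $T$ from $\alpha_m$. This node has size 1 and requests only $\psi^*$, with frequency 1. Storing $\psi^*$ at $w$ and the other active objects at $u_0$ costs at most

$$T+\delta\sigma+\frac{\varepsilon T}{\lambda-1}.\tag{3}$$

Choose a penalty that exceeds both $\lambda T$ and $R$ times (3). If an active object is missing from $A_{\mathcal V}$, we are done. Otherwise, since the total size is $n+2$, each active object has exactly one copy. By Lemma 2.1 and feasibility, the following pairs are uncovered.

- For each fresh round $j$, the pairs $(\alpha_i,\psi_j)$ with $i\le j$. Their values sum to $t_j$, for a total of $T+\sigma$.
- For each fresh round $j<m$, the pair $(\{u_{j+1}\},\psi_j)$. These have total value $\delta\sigma$.
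- For each stale round $j$, the pair $(\alpha_j,\psi_j)$. Its value is at least $(1+\delta)t_j/\theta$.
- Either the pair $(\{w\},\psi^*)$, or all of the pairs $(\alpha_i,\psi^*)$ with $i\le m$. In both cases the total value is $T$.

These pairs are distinct, because each picked object has one fresh round and that round precedes its stale rounds. Since $\sum_{j\le m}t_j/\theta=T-1/\lambda$, the sum of $t_j/\theta$ over the stale rounds is

$$T-\frac1\lambda-\left(1-\frac1\lambda\right)(T+\sigma)=\frac{T+\sigma-1}{\lambda}-\sigma .$$

Adding the four contributions and applying (2), we obtain

$$\mathit{cost}(A_{\mathcal V})\ge 2T+\frac{1+\delta}{\lambda}(T+\sigma-1)=R\,(T+\delta\sigma)-(R-2).$$

The claim follows on dividing by (3), since $T\ge\lambda^n$. ■

Letting $n\to\infty$ and $\varepsilon\to0$ gives the first part of the following theorem. Letting $\lambda\to1$ then gives the second.

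**Theorem 3.1** *Every deterministic bottom-up algorithm has ratio at least $1+(1+\sqrt{1+\lambda^2})/\lambda$ on $\lambda$-separated instances, and at least $2+\sqrt2$ on the class of all instances.* ■

### 3.3 Object-dependent distances

In an *object-dependent* instance, all objects share the tree of hierarchies, but each object has its own diameters and penalty. Values and costs are defined object by object. The instance is $\lambda$-separated iff it is so for every object, in which case (1) continues to hold.

**Theorem 3.2** *Every deterministic bottom-up algorithm has ratio at least $1+\theta$ on $\lambda$-separated object-dependent instances.*

**Proof:** Run the same adversary, except that $u_1,u_2,\dots$ request nothing. When an object is first picked, say in round $j$, set its own $\mathit{miss}(\alpha_i)$ to $(1+\theta)t_i$ for all $i>j$.

If some round $j$ is stale, end the instance at $\alpha_j$. The algorithm pays at least $(1+\theta)t_j$, while omitting only $\psi^*$ costs $t_j$.

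Otherwise rounds $0,\dots,n$ are all fresh. Add $w$ as in Lemma 3.2, with sufficiently large penalties. The optimal cost is at most $T=t_n$. The algorithm either pays a penalty or pays at least $T+\sum_{j\le n}t_j=(1+\theta)T-1/(\lambda-1)$. Now let $n\to\infty$. ■

## 4 Two bottom-up algorithms

The two algorithms of this section run on $\lambda$-separated instances and follow the scheme of Figure 1. Each copy has a *benefit* and is either *primary* or *secondary*. Each object that is not missing has exactly one primary copy. The algorithms differ in the *potential* that they maintain and the *priority* that they give to a copy.

> **Scheme for processing a hierarchy $\alpha$**
>
> - **Combining.** If $\alpha$ is a singleton, fill its cache with distinct objects, and make each copy $(\alpha,\psi)$ primary with benefit $\mathit{value}(\alpha,\psi)$. Otherwise take the union of the placements of the children. For each object $\psi$ that has a copy, an inherited primary of largest benefit remains primary, and its benefit grows by $\mathit{value}(\alpha,\psi)$. All other copies are secondary and keep their benefits.
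> - **Swapping.** Repeat the following steps, provided that the placement is nonempty.
>   1. Let the *candidate* be a missing object $\psi$ maximizing $z=\mathit{value}(\alpha,\psi)$. Let the *victim* be a copy of least priority, preferring secondaries in case of a tie.
>   2. If the priority of the victim is less than $z$, insert $(\alpha,\psi)$ as a primary of benefit $z$ and delete the victim. Otherwise leave the loop.
> - **Potential update.** Make a *deposit* to the potential for the objects that remain missing.

Figure 1: The scheme shared by the amortizing and ranking algorithms.

### 4.1 The amortizing algorithm

During the processing of $\alpha$, each missing object $\psi$ has a *charge*. If the primary of $\psi$ was deleted at $\alpha$, the charge is the benefit of that copy. Otherwise it is $\mathit{value}(\alpha,\psi)$.

- The potential is a number $\Phi$. It starts as the sum of the potentials of the children, or 0 at a singleton.
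- The priority of a primary is its benefit. The priority of a secondary is its benefit minus $\Phi$. A secondary victim is also swapped when its priority equals $z$.
- Deleting a secondary of benefit $x$ changes $\Phi$ to $(\Phi-x)^+$.
- The deposit $\Delta$ is the total charge of the missing objects.

This is the algorithm in Figure 3 of [8]. Lemmas 4.4 through 4.6 of that paper state that its benefits change under deletion, insertion, and combining as they do in Figure 1. Lemma 4.1(ii) below shows that its variable $\Delta$ is the total charge.

### 4.2 The ranking algorithm

For a copy $p$ of $\psi$, let $\mathit{base}(p)$ be $\mathit{value}(\alpha,\psi)$ if $p$ is primary, and 0 otherwise.

- The potential is a sorted list $\Phi_1\ge\Phi_2\ge\cdots\ge0$, padded with infinitely many zeros. It starts as the merge of the lists of the children, or as all zeros at a singleton.
- The priority of $p$ is $\max\{\mathit{benefit}(p)-\Phi_1,\ \mathit{base}(p)\}$.
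- Deleting a secondary of benefit $x\ge\Phi_1$ removes $\Phi_1$ from the list. If $x<\Phi_1$, we find $i$ with $\Phi_i>x\ge\Phi_{i+1}$ and replace these two entries by the single entry $\Phi_i+\Phi_{i+1}-x$.
- The deposit adds to each $\Phi_i$ the $i$th largest value of a missing object, or 0 if fewer than $i$ objects are missing.

The entry $\Phi_i+\Phi_{i+1}-x$ lies between the two entries that it replaces. Hence the list remains sorted, and $\Phi_1$ does not increase during the loop.

### 4.3 Common properties

**Lemma 4.1** *The swapping loop of either algorithm has the following properties: (i) a primary is deleted only if it is the sole copy of its object; (ii) an object whose primary is deleted is not inserted again; (iii) the least priority never decreases; (iv) the loop ends, and at that point every priority is at least the value of every missing object. For the amortizing algorithm, (iv) also holds with charges in place of values.*

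**Proof:** A primary has at least the benefit, and hence at least the priority, of each secondary of its object. The tie rule now gives (i). The priority of a given copy never decreases, and a new copy has priority $z$, which is at least that of the victim. This gives (iii).

Suppose that a primary of priority $\pi$ is deleted. Its object has value at most $\pi$, and every secondary has priority greater than $\pi$. The loop creates no secondaries. Thus every later victim is a primary of priority at least $\pi$ or a secondary of priority greater than $\pi$, and (ii) follows. So each object is inserted at most once and the loop ends. The exit test gives the rest of (iv).

In the amortizing algorithm, the charge of a deleted object is the priority of a past victim. The last claim therefore follows from (iii). ■

The *shortfall* of a deleted secondary is the positive part of its priority. In both algorithms, deleting a secondary of benefit $x$ and shortfall $\eta$ lowers the total potential by $x-\eta$. Let $L$ denote the sum of all deposits and shortfalls so far, over the current hierarchy and those contained in it.

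**Lemma 4.2** *After the root is processed, the cost of the amortizing placement is at most $2L$, and the cost of the ranking placement is at most $(1+\theta)L$.*

**Proof:** The benefit of a surviving copy of $\psi$ is the total value of the pairs $(\beta,\psi)$ for which it was primary in $A_\beta$. These pairs are covered, and different copies have disjoint sets of pairs. Hence the cost is at most the total value of all pairs minus the total surviving benefit.

By Lemma 4.1(i) and (ii), each hierarchy adds to this difference the final charges of its missing objects and the benefits of the secondaries that it deletes. The potential is nonnegative, so the deleted secondaries have total benefit at most $L$. In the amortizing algorithm, the charges sum to the deposits. In the ranking algorithm, they sum to at most $\theta$ times the deposits, by (1). ■

## 5 Analysis of the amortizing algorithm

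Fix an optimal concrete placement $C$, and let $C_\alpha$ be the $\alpha$-placement formed by its copies that lie in $\alpha$. An object is *absent* at $\alpha$ iff it has no copy in $C_\alpha$. From now on, the word *missing* refers only to the placement of the algorithm. We have

$$\mathit{cost}(C_\alpha)=\sum_{\gamma\text{ child of }\alpha}\mathit{cost}(C_\gamma)+\sum_{\psi\text{ absent at }\alpha}\mathit{value}(\alpha,\psi).\tag{4}$$

Section 5.1, which applies to both algorithms, sets up a comparison with $C$. Section 5.2 bounds $L$, and Section 5.3 gives the matching example.

### 5.1 Witnesses

While $\alpha$ is processed, we maintain a set $J$ of the copies held by the algorithm, called *witnesses*, and a set $N$ of missing objects.

**Invariant 5.1** *(i) The objects in $N$, and the objects of the primary witnesses, are absent at $\alpha$. (ii) At most $|J|$ missing objects lie outside $N$.*

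**Lemma 5.1** *(Combine) Suppose that Invariant 5.1 holds after each child of $\alpha$ is processed. After the combining step at $\alpha$, let $N$ be the set of objects that are both missing and absent. Then $J$ can be chosen so that Invariant 5.1 holds. Moreover, if $\alpha$ is not a singleton, there is an injection from $J$ to the witnesses of the children under which each image had, before combining, at least the benefit of its preimage.*

**Proof:** At a singleton, let $J$ consist of the copies of absent objects. Property (ii) holds because the algorithm stores at least as many distinct objects as $C_\alpha$.

Otherwise, start with the union $J$ of the witness sets of the children. For a child $\gamma$, call $(\gamma,\psi)$ *open* iff $\psi$ is missing from $A_\gamma$ but is not absent at $\gamma$. By Invariant 5.1, there are at most $|J|$ open pairs.

For each object $\psi$ that is not absent at $\alpha$, fix a child $\gamma_\psi$ at which it is not absent. Suppose that the primary $p$ of $\psi$ is in $J$. By (i), it comes from a child other than $\gamma_\psi$. There are two cases.

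- If $(\gamma_\psi,\psi)$ is open, remove $p$ from $J$.
- Otherwise $\psi$ had a primary $q$ at $\gamma_\psi$, and $q\notin J$ by (i). The copy $q$ is now secondary, and before combining its benefit was at most that of $p$. Replace $p$ by $q$ in $J$, and map $q$ to $p$.

Map every other witness to itself. Property (i) now holds. Each removal, and each missing object outside $N$, corresponds to a different open pair $(\gamma_\psi,\psi)$. Hence (ii) holds. ■

We treat a swap as an insertion followed by a deletion, and update $J$ and $N$ as follows.

- **Insertion.** If the candidate is in $N$, remove it from $N$ and add its new copy to $J$.
- **Deletion of a primary.** If the victim is in $J$, remove it from $J$ and add its object to $N$.
- **Deletion of a secondary.** Remove exactly one witness. We remove the victim if it is in $J$, and otherwise we are free to choose.

After an insertion, $|J|$ strictly exceeds the number of missing objects outside $N$, whether or not the candidate was in $N$. In particular $J$ is nonempty. A deletion uses at most one unit of this excess, so each swap preserves Invariant 5.1.

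### 5.2 The invariants

Let $P$ and $S$ denote the total benefit of the primary witnesses and of the secondary witnesses, respectively. Let $\mathit{charge}(N)$ denote the total charge of the objects in $N$.

**Invariant 5.2** *After the combining step and after each swap,*

$$\theta\cdot\mathit{cost}(C_\alpha)\ge L+\mathit{charge}(N)+P+(S-\Phi)^+ .$$

**Invariant 5.3** *After the potential update,*

$$\theta\cdot\mathit{cost}(C_\alpha)\ge L+(P+S-\Phi)^+ .$$

**Lemma 5.2** *The witnesses can be chosen so that the amortizing algorithm maintains Invariants 5.2 and 5.3. In particular, $L\le\theta\cdot\mathit{cost}(C)$ after the root is processed.*

**Proof:** We assume that Invariant 5.3 holds at the children of $\alpha$, if any, and consider each step in turn.

*Combining.* By Lemma 5.1, $S$ is at most the total benefit that the witnesses of the children had before combining. The positive part is subadditive, so Invariant 5.3 shows that $\theta$ times the first sum in (4) is at least $L+(S-\Phi)^+$. The objects in $N$ and those of the primary witnesses are distinct and absent. By (1), $\theta$ times the second sum in (4) is therefore at least $\mathit{charge}(N)+P$.

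*Insertion, or deletion of a primary.* The right side of Invariant 5.2 is unchanged. The only possible effect is a transfer between $\mathit{charge}(N)$ and $P$. For an insertion, we use the fact that the charge of the candidate equals its value, by Lemma 4.1(ii).

*Deletion of a secondary.* Let $x$ be the benefit of the victim. Then $L$ grows by $\eta=(x-\Phi)^+$.

- **Case 1:** $J$ contains a secondary. Remove a secondary witness, namely the victim if it is in $J$. The victim has the least benefit of any secondary, so $S$ falls by at least $x$. If $\eta=0$, then $\Phi$ falls by $x$ and $(S-\Phi)^+$ does not grow. If $\eta>0$, then the new potential is 0, and the new value of $S$ is at most $S-x=(S-\Phi)-\eta$. Either way, $(S-\Phi)^+$ falls by at least $\eta$.
- **Case 2:** All witnesses are primary. Remove any one of them. Its benefit is its priority, which is nonnegative and at least $x-\Phi$. Thus $P$ falls by at least $\eta$, while $(S-\Phi)^+$ remains 0.

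*Potential update.* Match the missing objects outside $N$ to distinct witnesses. Let $\Delta_1$ and $\Delta_2$ be the total charges matched to primaries and to secondaries, so that $\Delta=\mathit{charge}(N)+\Delta_1+\Delta_2$. By Lemma 4.1, no charge exceeds any priority. Hence $\Delta_1\le P$. If $s\ge1$ secondaries are matched, then $\Delta_2\le S-s\Phi$, so in all cases $\Delta_2\le(S-\Phi)^+$. The right side of Invariant 5.2 can be written as

$$(L+\Delta)+(P-\Delta_1)+\big((S-\Phi)^+-\Delta_2\big).$$

The last two terms are nonnegative, and their sum is at least $P+S-(\Phi+\Delta)$. This gives Invariant 5.3. ■

### 5.3 A tight example

In the following example, the algorithm waits as long as it can before storing one object. It then spends the resulting potential on deleting a useful secondary.

Fix an integer $d\ge1$ and let $T=\lambda^d$. Four objects $a,b,c,e$ are requested, by the following nodes.

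| Node | Size | Requests |
|---|---|---|
| $u$ | 1 | $b$ with frequency 1 |
| $u_0$ | 0 | $a$ with frequency $\theta$ |
| $u_1,\dots,u_{d-1}$ | 0 | nothing |
| $w_1,w_2$ | 1 each | $c$ with frequency $\theta$ each |
| $w_3$ | 1 | $e$ with frequency $1/T$ |

For $0\le j<d$, the set $\beta_j=\{u,u_0,\dots,u_j\}$ is a hierarchy of diameter $\lambda^j$. The root has diameter $T$ and children $\beta_{d-1},\{w_1\},\{w_2\},\{w_3\}$. The penalty is $\lambda T$. This instance is $\lambda$-separated.

**Lemma 5.3** *On this instance the amortizing placement costs $2\theta T$, both before and after refinement. The optimal cost is at most $T+\theta+\lambda$.*

**Proof:** Each node of size 1 stores the object that it requests. At $\beta_j$, the copy of $b$ has benefit $\lambda^{j+1}$, and $a$ has value $\theta(\lambda^{j+1}-\lambda^j)=\lambda^{j+1}$. So no swap occurs. After $\beta_{d-1}$ is processed, the potential is $\theta T$.

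At the root, one copy of $c$ becomes secondary. It has benefit $\theta T$ and priority 0, so it is swapped for $a$, and the loop then ends. Any feasible concrete refinement puts $a$ in the vacated cache, which is at distance $T$ from $u_0$. Thus $a$ and $c$ each cost $\theta T$, while $b$ and $e$ cost nothing.

For comparison, store $a$ at $u$, $b$ at $w_3$, and $c$ at both $w_1$ and $w_2$. Then $a$, $b$, and $e$ cost $\theta$, $T$, and $\lambda$, respectively, and $c$ costs nothing. ■

### 5.4 The exact ratio

**Theorem 5.1** *For every $\lambda>1$, the amortizing algorithm has ratio exactly $2\lambda/(\lambda-1)$ on $\lambda$-separated instances. Its $\lambda$-rounded version has ratio exactly $2\lambda^2/(\lambda-1)$ on the class of all instances. Both statements hold whether cost is measured before or after refinement.*

**Proof:** The upper bounds follow from Lemmas 4.2, 5.2, and 2.2. The first lower bound follows from Lemma 5.3 as $d\to\infty$.

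For the second, move $w_3$ to distance $D$ from the nodes of $\beta_{d-1}$, where $T/\lambda<D<T$. Rounding restores the original instance, so the output is unchanged, and it still costs $2\theta T$. The comparison placement now costs $D+\theta+\lambda$. Let $D\to T/\lambda$ and $d\to\infty$. ■

The minimum of $2\lambda^2/(\lambda-1)$ is 8, attained at $\lambda=2$.

## 6 Analysis of the ranking algorithm

In this section we show that the ranking algorithm satisfies $L\le\mathit{cost}(C)$. We maintain $J$ and $N$ as in Section 5.1. In addition, we assign the witnesses to distinct positions in the list. Let $\phi(p)$ denote the entry assigned to $p$, and define

$$\mathit{reserve}(p)=\max\{\mathit{benefit}(p)-\phi(p),\ \mathit{base}(p)\}.$$

Since $\phi(p)\le\Phi_1$, the reserve of a witness is at least its priority.

**Invariant 6.1** *After the combining step and after each swap,*

$$\mathit{cost}(C_\alpha)\ge L+\sum_{\psi\in N}\mathit{value}(\alpha,\psi)+\sum_{p\in J}\mathit{reserve}(p).$$

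**Invariant 6.2** *After the potential update,*

$$\mathit{cost}(C_\alpha)\ge L+\sum_{p\in J}(\mathit{benefit}(p)-\phi(p))^+ .$$

The algorithm does not know which entry, if any, is assigned to its victim. The next lemma shows that its deletion rule is suitable for every possibility.

**Lemma 6.1** *(Delete) Let $\Phi'$ be the list that results from deleting a secondary of benefit $x$ and shortfall $\eta=(x-\Phi_1)^+$. For any $k\ge1$, let $\Phi^{(k)}$ be the old list with its $k$th entry removed. Then*

$$\sum_j\big(\Phi^{(k)}_j-\Phi'_j\big)^+=(x-\Phi_k)^+-\eta .$$

*In particular, the sum is 0 for $k=1$.*

**Proof:** If $x\ge\Phi_1$, then $\Phi'=\Phi^{(1)}$. The sum telescopes to $\Phi_1-\Phi_k=(x-\Phi_k)-\eta$.

Otherwise $\eta=0$ and $\Phi_i>x\ge\Phi_{i+1}$ for some $i$. If $k\le i$, then $\Phi'\ge\Phi^{(k)}$ entrywise, and both sides are 0. If $k>i$, then $\Phi'\le\Phi^{(k)}$ entrywise. The sum is then the difference between the totals of the two lists, which is $x-\Phi_k$. ■

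**Lemma 6.2** *The witnesses and their positions can be chosen so that the ranking algorithm maintains Invariants 6.1 and 6.2. In particular, $L\le\mathit{cost}(C)$ after the root is processed.*

**Proof:** We assume that Invariant 6.2 holds at the children of $\alpha$, if any.

*Combining.* At a singleton, assign zero entries to the witnesses. Otherwise give each witness the entry of its image under the injection of Lemma 5.1. Let $b(p)$ be the benefit of $p$ before combining, taken to be 0 at a singleton. Then

$$\mathit{reserve}(p)=(b(p)-\phi(p))^++\mathit{base}(p).$$

By Invariant 6.2, the first sum in (4) is at least $L+\sum_{p\in J}(b(p)-\phi(p))^+$. By Invariant 5.1(i), the second sum is at least the total value of $N$ plus $\sum_{p\in J}\mathit{base}(p)$. This gives Invariant 6.1.

*Insertion.* If the new copy becomes a witness, give it an unused zero entry. Its reserve is $z$, which is exactly the value that leaves $N$.

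*Deletion of a primary.* If the victim is a witness, its reserve is at least the value that enters $N$. Otherwise Invariant 6.1 is unaffected.

*Deletion of a secondary.* Here $L$ grows by $\eta$, the priority of the victim. We remove a witness so that some position $k$ is unassigned. The remaining witnesses then occupy positions of $\Phi^{(k)}$, and we give them the same positions in $\Phi'$. By Lemma 6.1, their total reserve grows by at most $(x-\Phi_k)^+-\eta$.

- **Case 1:** The victim is a witness. Let $k$ be its position. Removing it releases $(x-\Phi_k)^+$, which pays for both increases.
- **Case 2:** The victim is not a witness. Take $k=1$, and remove the witness in position 1, or any witness if that position is unassigned. The other reserves do not grow. The released reserve is at least the priority of the removed witness, and hence at least $\eta$.

*Potential update.* Move the witnesses to the first $|J|$ positions, preserving their order. No reserve increases. Let $z_1\ge z_2\ge\cdots$ be the values of the missing objects, padded with zeros. By Invariant 5.1(ii), the deposit is at most

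$$\sum_{\psi\in N}\mathit{value}(\alpha,\psi)+z_1+\dots+z_{|J|}.$$

Let $p$ be the witness in position $i$. Its priority is at least $z_i$ by Lemma 4.1(iv), so

$$\mathit{reserve}(p)\ge\max\{\mathit{benefit}(p)-\Phi_i,\ z_i\}=z_i+\big(\mathit{benefit}(p)-(\Phi_i+z_i)\big)^+ .$$

Summing over $J$ and substituting into Invariant 6.1 gives Invariant 6.2. ■

Lemmas 4.2 and 6.2 use the distances only through the nonnegativity of the values and inequality (1). They therefore apply to object-dependent instances as well. Together with Lemma 2.2 and Theorem 3.2, they give our final result.

**Theorem 6.1** *For every $\lambda>1$, the ranking algorithm has ratio at most $2+1/(\lambda-1)$ on $\lambda$-separated instances. The same bound holds on $\lambda$-separated object-dependent instances, where it is the best possible for a deterministic bottom-up algorithm. The $\lambda$-rounded version has ratio at most $\lambda(2\lambda-1)/(\lambda-1)$ on all instances of Section 2.1.* ■

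The last bound equals $3+2\sqrt2$ at $\lambda=1+1/\sqrt2$.
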